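# Limits of Message Passing for an Optical Channel with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achievable rates for the finite memory Gaussian noise model of an optical fiber can be estimated by simulating the channel and computing the output likelihood by message passing. The cost is exponential in the memory $N$. We study how far this can be improved for i.i.d. inputs on a finite constellation. With $q$ distinct symbol energies, the smallest exact linear recursion has $q^{2N}$ states. For uniform inputs on $\{\Delta,\dots,q\Delta\}$, $q\ge3$, the randomized strong exponential time hypothesis implies that no algorithm finds $b$ bits of the log-likelihood of $n$ outputs in time $(q-\varepsilon)^{2N}\mathrm{poly}(N,n,b)$, even on 90% of the simulated outputs. In contrast, a randomly drawn trellis estimates the information rate to within $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ operations, whatever the memory. The degree of this polynomial depends on the peak power and the noise parameters.

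## I. Introduction

Dispersion and Kerr nonlinearity make the noise in an optical fiber depend on many transmitted symbols at once. The finite memory Gaussian noise (GN) model of Agrell et al. [1] captures this by letting the noise variance depend on the average power of $2N+1$ consecutive symbols. For the 700 km link studied there, $N$ is about 50.

Shenoy and Sharma [2] (see also [3]) gave two lower bounds on the capacity of this model. One is in closed form and uses a memoryless auxiliary channel. The other is the information rate of an i.i.d. input on $M$ points, estimated as in [4], [5] by computing the likelihood of a simulated output. They carry this out for $N=1$. For general $N$, their recursion has $M^{2N}$ states.

The usual remedies for a large state space are reduced auxiliary channels [5], [6] and particle methods [7]. For this channel, we know of no earlier guarantee of arbitrary accuracy at polynomial cost, and of no lower bound on the cost. The closest hardness result is that of Backurs and Tzamos [8] for the Viterbi algorithm, where both the hidden Markov model and the observations are worst-case. Here the channel is fixed apart from $N$, and it generates the observations itself.

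We prove three results.

1. For the constellation $\{\Delta,\dots,q\Delta\}$ with $q\ge3$, the exponential factor in the algorithm of [2] is optimal for high-precision likelihoods, even on typical outputs. This assumes the randomized strong exponential time hypothesis (SETH).
2. Unconditionally, for every finite constellation, we find the least number of states of an exact recursion. We also bound from below the bias of small approximate recursions.
3. The information rate itself can be approximated in polynomial time, uniformly in $N$.

Section II describes the model. The lower bounds are stated in Section III and proved in Sections IV and V. Section VI gives the algorithm, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $[q]=\{1,\dots,q\}$ and $\imath=\sqrt{-1}$. Rates are in nats, $h$ is differential entropy and $D(\cdot\|\cdot)$ is relative entropy. The positive constants $C,c_0,c_1,\dots$ do not depend on the memory, the blocklength or the number of states. The value of $C$ may change from line to line.

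### B. Channel Model

Fix $\sigma_A^2,\eta>0$ and put $v(u)=\sigma_A^2+\eta u^3$. Let $N\ge1$ and $L=2N+1$. For $1\le i\le n$,

$$Y_i=X_i+Z_i\sqrt{v(S_i)},\qquad S_i=\frac1L\sum_{k=i-N}^{i+N}|X_k|^2,\tag{1}$$

where the $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the input.

The inputs $\mathbf X=(X_{1-N},\dots,X_{n+N})$ are i.i.d. with a law $p_X$ supported on $M$ points. (In [2] the first $N$ inputs are zero, which does not affect rates.) Let $q$ be the number of distinct values of $|X_k|^2$, and let $P=\mathbb E|X_k|^2$.

Write $W(y|x,u)$ for the $\mathcal{CN}(x,v(u))$ density. The output likelihood is

$$p(\mathbf y^n)=\sum_{\mathbf x}\prod_k p_X(x_k)\prod_{i=1}^nW\big(y_i|x_i,S_i(\mathbf x)\big).\tag{2}$$

The achievable rate estimated in [2, Sec. V] is $I_N=\lim_n I(\mathbf X;\mathbf Y^n)/n$, where

$$I(\mathbf X;\mathbf Y^n)=-\mathbb E\ln p(\mathbf Y^n)-n\,\mathbb E\ln\big(\pi e\,v(S_1)\big).\tag{3}$$

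### C. Message Passing

A *$K$-state recursion* is an expression

$$\tilde p(\mathbf y^n)=\mathbf a^T\mathbf M_1(y_1)\cdots\mathbf M_n(y_n)\,\mathbf b$$

with $K\times K$ matrices, which may be complex. It is *exact* if $\tilde p=p$. It is a *hidden Markov model* if all entries are nonnegative and $\tilde p$ is a probability density.

To cover algorithms of any form, we define the *likelihood problem*. The channel parameters and the input law are fixed and rational. An algorithm receives $N,n,b$, the sequence $\mathbf X$, and $\mathbf Y^n$ rounded to $\mathrm{poly}(N,n,b)$ bits, for a polynomial of its choice. It must return $\ln p(\mathbf Y^n)$ to within $2^{-b}$. For all $N,n,b$, it must succeed with probability at least $0.9$ over the input, the noise and its own coins.

Randomized SETH [9] asserts that there is no $\varepsilon'>0$ such that, for every $k$, $k$-SAT on $\mu$ variables has a bounded-error algorithm with running time $O(2^{(1-\varepsilon')\mu})$.

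## III. Lower Bounds on Complexity

Our main result is the following.

**Theorem 1.** *Fix $q\ge3$ and positive rationals $\sigma_A^2,\eta,\Delta$. Let $p_X$ be uniform on $\{\Delta,2\Delta,\dots,q\Delta\}$. Suppose that, for some $\varepsilon\in(0,q-1]$, the likelihood problem can be solved in time*

$$(q-\varepsilon)^{2N}\,\mathrm{poly}(N,n,b).$$

*Then there is an $\varepsilon'>0$ such that, for every $k$, Max-$k$-SAT on $\mu$ variables has a bounded-error algorithm with running time $O(2^{(1-\varepsilon')\mu})$. In particular, randomized SETH fails. A polynomial-time solution would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The next result needs no complexity hypothesis. It covers QAM and the quantized Gaussian inputs of [2].

**Theorem 2.** *Fix $\sigma_A^2,\eta>0$ and any finitely supported $p_X$.*

*(a) For $n\ge2L$, the least number of states of an exact recursion is $q^{2N}$.*

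*(b) If $q\ge2$, there is a $c_0>0$ such that every hidden Markov model with $K\le N/18$ states satisfies*

$$-\mathbb E\ln\tilde p(\mathbf Y^n)\ \ge\ h(\mathbf Y^n)+\Big\lfloor\frac n{4N}\Big\rfloor\frac{c_0}K .$$

Thus such a model overestimates the rate in (3) by at least a constant times $1/(NK)$.

The recursion attaining (a) has nonnegative entries, so relative rounding errors accumulate only linearly. It solves the likelihood problem in time $q^{2N}\mathrm{poly}(N,n,b)$, and Theorem 1 is therefore tight.

For 16-QAM, $q=3$. At $N=5$, part (a) reduces $16^{10}\approx10^{12}$ states to $59049$. At $N=50$, it shows that more than $10^{47}$ states are necessary.

## IV. Proof of Theorem 1

Write $x_k=\Delta z_k$ with $z_k\in[q]$, and put

$$s_i=\sum_{|k-i|\le N}z_k^2\in[L,q^2L],\qquad R=\frac1v,\qquad r(s)=R\Big(\frac{\Delta^2s}L\Big),\qquad\kappa=q^2-1 .$$

A *cost* is a function of the form

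$$H(\mathbf z)=\alpha_0+\sum_{i=1}^n(\alpha_i+\beta_iz_i)\,r(s_i).\tag{4}$$

We show that likelihoods of typical outputs determine the analytic continuation of $p$, and that this continuation reveals the minimum of any cost. The main work is to encode a constraint problem on $2N-o(N)$ variables in a cost.

### A. From Typical Outputs to Complex Points

Write $y_i=a_i+\imath a_i'$ and regard $\mathbf y^n$ as a point of $\mathbb R^{2n}$. Since $|y_i-x_i|^2=(a_i-x_i)^2+a_i'^2$, formula (2) extends to an entire function on $\mathbb C^{2n}$ with

$$|p(\mathbf y)|\le\exp\big(C(n+\|\mathbf y\|^2)\big).\tag{5}$$

The next lemma follows Lipton's interpolation method [10], as adapted to Gaussian instances in [11]. It uses a noise-tolerant Berlekamp–Welch decoder, an idea found in [12]. Related average-case reductions appear in [13], [14].

**Lemma 1.** *Let $\mathcal A$ solve the likelihood problem. Let $B\ge n+N$, and let $\mathbf y^*\in\mathbb C^{2n}$ have norm at most $B$ and digits computable in polynomial time. Then $p(\mathbf y^*)$ can be found to within $2^{-B}$, with probability at least $1-2^{-B}$, using $\mathrm{poly}(B)$ time and calls to $\mathcal A$. The calls use the same $N,n$ and $b=\mathrm{poly}(B)$.*

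*Proof.* Write $\mathbf y^*=\mathbf u+\imath\mathbf u'$ with $\mathbf u,\mathbf u'\in\mathbb R^{2n}$. Simulate $(\mathbf X,\mathbf Y)$ and define

$$\mathbf y(t)=(1+t^2)\mathbf Y+t\mathbf u'-t^2\mathbf u,\qquad f(t)=p(\mathbf y(t)).$$

Then $f(\imath)=p(\mathbf y^*)$.

Given $\mathbf X$, and for $t\in[0,1]$, the vectors $\mathbf y(t)$ and $\mathbf Y$ are Gaussian with relative entropy at most $Ct^2B^2$. By Pinsker's inequality, there is a $\delta=1/\mathrm{poly}(B)\le1$ such that $(\mathbf X,\mathbf y(t))$ and $(\mathbf X,\mathbf Y)$ are within $0.01$ in total variation for $0\le t\le\delta$.

Put $\varrho=(32/\delta)^2$. With probability at least $0.99$, $\|\mathbf Y\|^2\le Cn$. In that case (5) gives $|f|\le2^G$ on $|t|\le\varrho$, with $G=\mathrm{poly}(B)$. By Cauchy's estimates, the Taylor polynomial $f_d$ of degree $d$ is within $2^G\varrho^{-d}$ of $f$ on $|t|\le1$.

Run $\mathcal A$ on $(\mathbf X,\mathbf y(t_l))$ at the nodes $t_l=l\delta/(4d)$, $1\le l\le4d$. Exponentiate the answers, clipping them to the range $[0,(\pi\sigma_A^2)^{-n}]$ of $p$, to obtain numbers $\hat f_l$. For a suitable $b=\mathrm{poly}(B,d)$, every successful call gives

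$$|\hat f_l-f_d(t_l)|\le\zeta:=2^{G+1}\varrho^{-d}.$$

Each call fails with probability at most $0.11$. By Markov's inequality, at most $d$ calls fail, except with probability $0.44$.

By linear programming, find complex polynomials $\Phi$ and $Q$, of degrees at most $d$ and $2d$, such that:

- $\Phi(\imath)=1$;
- the real and imaginary parts of every $\Phi(t_l)$ lie in $[-1,1]$;
- the real and imaginary parts of every $Q(t_l)-\hat f_l\Phi(t_l)$ lie in $[-\zeta,\zeta]$.

A solution exists: take $\Phi(t)=\prod(t-t_l)/(\imath-t_l)$ over the failed nodes, and $Q=\Phi f_d$.

For any solution, $|Q-\Phi f_d|\le3\zeta$ at the successful nodes. Lagrange interpolation at $2d+1$ of these nodes gives

$$|Q(\imath)-f_d(\imath)|\le3\zeta\sum_{j=0}^{2d}\frac{(4\sqrt2\,d/\delta)^{2d}}{j!\,(2d-j)!}\le3\zeta\Big(\frac{16}\delta\Big)^{2d}=6\cdot2^G4^{-d}.$$

With $d=\lceil G+B\rceil+2$, we obtain $|Q(\imath)-p(\mathbf y^*)|\le2^{-B-1}$.

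A simulation with polynomially many bits reproduces the rounded inputs to $\mathcal A$, except with probability $0.01$. One trial therefore succeeds with probability at least $0.54$. Take the medians of the real and imaginary parts over $O(B)$ trials. ∎

### B. Two Auxiliary Lemmas

Consider $\mathrm{poly}(\nu)$ constraints on $\mathbf w\in[q]^\nu$, each involving a bounded number of coordinates. Let $V(\mathbf w)$ be the number of violated constraints minus a given integer threshold of polynomial size. Fix an integer $E\in[\nu,q^2\nu]$. We call a rational *small* if its magnitude and bit length are polynomially bounded.

**Lemma 2.** *One can compute in polynomial time affine forms $A_0,\dots,A_m$ with small coefficients such that, for all $\mathbf w\in[q]^\nu$ with $\|\mathbf w\|^2=E$,*

$$V(\mathbf w)=A_0(\mathbf w)+\sum_{j=1}^m\min\{0,A_j(\mathbf w)\}.\tag{6}$$

*Proof.* For one constraint, let $\mathbf g$ have entries $1,q,q^2,\dots$ on its coordinates and zeros elsewhere. Then $u=\langle\mathbf g,\mathbf w\rangle$ determines those coordinates. Hence the indicator of violation is $f(u)$ for some $f:\mathbb Z\to\{0,1\}$. By Lagrange's identity,

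$$f(u)=\|\mathbf g\|^2E+\big(f(u)-u^2\big)-\sum_{a<a'}(g_aw_{a'}-g_{a'}w_a)^2 .$$

The second differences of $f$ are at most $2$. So each term is a concave function of an integer linear form with bounded range.

On an interval of integers, a concave function $\phi(u)$ equals an affine function plus $\sum_l\min\{0,\lambda_l(l-u)\}$, where $\lambda_l=2\phi(l)-\phi(l-1)-\phi(l+1)\ge0$. Apply this to each term and sum over the constraints. ∎

**Lemma 3.** *There is a constant $J\ge1$ with the following property. For all large $L$ and every integer $\tau\in[L,q^2L-1]$, one can compute small coefficients such that*

$$G_\tau(s)=\lambda+\sum_{j=0}^J\lambda_j\,r(s+j\kappa)$$

*vanishes at $\tau$ and $\tau+1$, and is at least $1$ at all other integers of $[L,q^2L]$.*

*Proof.* The Appendix shows that the derivatives of $R$ span a dense subspace of $C^2[\Delta^2,q^2\Delta^2]$. Approximate $u^2$ and $1/u$ by fixed rational combinations of $R,R',\dots,R^{(J)}$. Then replace each derivative by the forward difference quotient of the same order with step $\kappa\Delta^2/L$. These quotients converge in $C^2$ as $L\to\infty$.

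In the variable $s$, this gives combinations $F_+$ and $F_-$ of the functions $r(s+j\kappa)$, with coefficients $O(L^J)$. On $[L,q^2L]$ they satisfy $F_\pm''\ge c_1L^{-2}$ and $c_1/L\le\pm F_\pm'\le C/L$. The function

$$\frac{F_+(s)-F_+(\tau)}{F_+(\tau+1)-F_+(\tau)}+\frac{F_-(s)-F_-(\tau)}{F_-(\tau)-F_-(\tau+1)}$$

vanishes at $\tau$ and $\tau+1$, and its second derivative is at least $c_2/L$. Multiply it by $\lceil L/c_2\rceil$. ∎

### C. Encoding Constraints in a Cost

Write the input in rows of length $L$. If the window energy is held constant, each row repeats the energies of the previous one, so the channel stores a word $\mathbf w$. We will let the window energy take two adjacent values. The extra bit selects a branch of a minimum in (6). It cannot alter $\mathbf w$, because distinct positive squares differ by at least $3$.

**Lemma 4.** *For large $\nu$, one can compute in polynomial time a cost $H$ with small coefficients, $L=\nu+O(\nu^{2/3})$ and $n=\mathrm{poly}(\nu)$, such that the following holds. If some $\mathbf w\in[q]^\nu$ has $\|\mathbf w\|^2=E$ and $V(\mathbf w)\le0$, then $\min H\le0$. Otherwise $\min H\ge1$.*

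*Proof.* **Step 1: layout.** Columns 1–3 form the *switch*. They are followed by at most $\lceil\sqrt\nu\rceil$ groups. Each group has between $1$ and $\lceil\sqrt\nu\rceil$ *data* columns, followed by a *station* of $J$ columns. There are $\nu$ data columns in total.

Add a block of $\lceil\nu^{2/3}\rceil$ or $\lceil\nu^{2/3}\rceil+1$ *padding* columns, making the total $L=2N+1$ odd. Insert it between two groups so that it covers columns $N+2$ and $N+3$. This is possible because groups have length $O(\sqrt\nu)$. Column $L$ ends a station.

The rows are numbered $-1,0,\dots,\bar\rho+1$, where $\bar\rho=T(m+1)$ and $T$ is chosen in Step 6. Rows $1,\dots,\bar\rho$ form $T$ *rounds* of $m+1$ rows. The first row of each round is its *reset row*. The two outermost rows ensure that every other cell is the center of a window.

**Step 2: prescribed cells.** Call an array $(z_{\rho,c})$ *regular* if, in rows $0,\dots,\bar\rho$:

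- station cells equal $q$ in odd rows and $1$ in even rows;
- padding cells equal a fixed value in $\{1,q\}$, chosen in Step 4;
- the switch equals $(1,1,1)$ in reset rows.

Let $H_3$ be the sum of $(z_i-1)r(s_i)$ over cells prescribed to be $1$, and of $(q-z_i)r(s_i)$ over cells prescribed to be $q$. This cost is zero on regular arrays and at least $R(q^2\Delta^2)$ on all others.

For $1\le\rho\le\bar\rho$ and $3\le c\le L$, let $s_{\rho,c}$ be the energy of the window that ends at cell $(\rho,c)$. This window takes columns $1,\dots,c$ from row $\rho$ and the remaining columns from row $\rho-1$.

Define its *target* $\tau_{\rho,c}$ as $E$, plus the prescribed energy of its station and padding cells, plus $3$ in a reset row or $11$ in any other row. Targets lie in $[L,q^2L-1]$. Put $d_{\rho,c}=s_{\rho,c}-\tau_{\rho,c}$. For a regular array and $c\ge4$,

$$d_{\rho,c}-d_{\rho,c-1}=\begin{cases}z_{\rho,c}^2-z_{\rho-1,c}^2&\text{if $c$ is a data column},\\0&\text{otherwise.}\end{cases}\tag{7}$$

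**Step 3: control at the stations.** Suppose a station occupies columns $c+1,\dots,c+J$. In a regular array, the energies $s_{\rho,c},\dots,s_{\rho,c+J}$ are $s,s+\kappa,\dots,s+J\kappa$ for some $s$. Their order is increasing in odd rows and decreasing in even rows.

Let $\tau$ be the target of the window with energy $s$. Then $G_\tau(s)$ agrees with a cost on regular arrays. Let $H_2$ be the sum of these costs over all stations in rows $1,\dots,\bar\rho$.

Call a regular array *admissible* if $d_{\rho,c}\in\{0,1\}$ at all these stations. Then $H_2=0$ on admissible arrays, and $H_2\ge1$ on the other regular arrays.

**Step 4: control between the stations.** For admissible arrays, (7) gives $|d_{\rho,c}|=O(\sqrt\nu)$. The targets also differ from each other by $O(\sqrt\nu)$. Hence all the numbers $s_{\rho,c}$, $\tau_{\rho,c}$ and $\tau_{\rho,c}+1$ lie in a known subinterval of $[L,q^2L]$ of length $O(\sqrt\nu)$. Now

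$$R''(u)=\frac{6\eta u\,(2\eta u^3-\sigma_A^2)}{v(u)^3}$$

has a single positive zero, and it is simple. Changing the padding value shifts the targets by at least $\kappa\nu^{2/3}$. So one of the two padding values keeps the interval at distance at least $1$ from the positive zero of $r''$. Choose that value.

On the interval, $r''$ then has constant sign, $|r''|\ge c_3L^{-3}$, and $c_3/L\le-r'\le C/L$. Define the costs

$$\hat d_{\rho,c}=\frac{r(s_{\rho,c})-r(\tau_{\rho,c})}{r(\tau_{\rho,c}+1)-r(\tau_{\rho,c})}.$$

The error formula for linear interpolation gives

$$\hat d-d=\frac{r''(\xi)\,d(d-1)}{2\,(r(\tau+1)-r(\tau))}$$

for some $\xi$ in the interval. Hence there is a fixed sign $\omega$ such that $\omega(\hat d-d)$ is zero when $d\in\{0,1\}$, and at least $c_4L^{-2}$ otherwise.

The quantity $d$ is not itself available as a cost, so we cancel it by telescoping. Let

$$H_1=\omega\sum_{\rho=1}^{\bar\rho}\sum_{c=3}^L(\hat d_{\rho,c}-\hat d_{\rho,L}).$$

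On admissible arrays $\hat d_{\rho,L}=d_{\rho,L}$, and (7) yields

$$H_1=\sum_{\rho,c}\omega(\hat d_{\rho,c}-d_{\rho,c})+\omega\sum_{c=3}^L\ \sum_{\text{data }c'>c}\big(z_{0,c'}^2-z_{\bar\rho,c'}^2\big).\tag{8}$$

The last term has magnitude at most $q^2L^2$, whatever the value of $T$.

**Step 5: reading the data.** Call a round of an admissible array *clean* if all its $d_{\rho,c}$ lie in $\{0,1\}$. In a clean round the differences in (7) have magnitude at most $1$, so they vanish. Therefore:

- the rows of the round, and the row before it, carry the same data word $\mathbf w$;
- in row $j=0,\dots,m$ of the round, $d_{\rho,c}$ has a constant value $t_j\in\{0,1\}$;
- in the reset row, $t_0=\|\mathbf w\|^2-E$.

The windows ending at $(\rho,3),\dots,(\rho,L)$ have their centers in rows $\rho-1$ and $\rho$. These centers cover every column except $N+2$ and $N+3$, and so they cover every data column. In row $j$ of a clean round, the window centered in the column of $w_a$ gives

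$$z_i\,r(s_i)=w_a\,r(\tau)+w_at_j\big(r(\tau+1)-r(\tau)\big),$$

where $\tau$ is its known target. Also $\hat d_{\rho,L}=t_j$.

Combining these terms over rows $1,\dots,m$ gives a cost equal to $\sum_{j\ge1}t_jA_j(\mathbf w)$ plus a known linear form in $\mathbf w$. Add terms from the reset row, and a constant, which cancel that form and supply $A_0(\mathbf w)$ when $t_0=0$. Finally, add a large multiple of the reset row's $\hat d_{\rho,L}$.

We obtain a *round cost* with small coefficients. On a clean round it is at least $1$ if $t_0=1$. If $t_0=0$, it equals

$$A_0(\mathbf w)+\sum_{j=1}^mt_jA_j(\mathbf w)\ \ge\ V(\mathbf w).\tag{9}$$

On all arrays its magnitude is at most some $U=\mathrm{poly}(\nu)$ that does not depend on $T$. Let $H_0$ be the sum of the round costs.

**Step 6: the weights.** As in Lokshtanov, Marx and Saurabh [15], we repeat the test until a bounded total error cannot affect the outcome. Put

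$$H=H_0+\Gamma_1H_1+\Gamma_2H_2+\Gamma_3H_3,$$

with $\Gamma_1=\lceil(U+1)L^2/c_4\rceil$ and $T=\Gamma_1q^2L^2+1$. Then choose $\Gamma_2$, and after it $\Gamma_3$, polynomially large so that $H\ge1$ on every array that is not admissible.

Suppose no suitable $\mathbf w$ exists, and take an admissible array. A clean round has round cost at least $1$ by Step 5. Any other round contributes at least $-U+\Gamma_1c_4L^{-2}\ge1$ through its round cost and the first sum in (8). Hence $H\ge T-\Gamma_1q^2L^2=1$.

If a suitable $\mathbf w$ exists, write it in every row and obey the prescriptions. In row $j\ge1$ of each round, set the switch to $(2,2,2)$ if $A_j(\mathbf w)<0$, and to $(1,1,3)$ otherwise. These have energies $12$ and $11$, so $t_j=1$ and $t_j=0$ respectively. Then $H_1=H_2=H_3=0$, and equality holds in (9). Thus $H=T\,V(\mathbf w)\le0$. ∎

### D. Completing the Proof

Given a cost (4) and $\Lambda>0$, let $\mathbf y^*\in\mathbb C^{2n}$ have coordinates

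$$a_i=-\frac{\Lambda\beta_i}{2\Delta},\qquad a_i'=\sqrt{\Lambda\alpha_i-a_i^2},$$

where $a_i'$ may be imaginary. Then $(a_i-\Delta z_i)^2+a_i'^2=\Lambda(\alpha_i+\beta_iz_i)+\Delta^2z_i^2$. Substituting in (2),

$$p(\mathbf y^*)=e^{\Lambda\alpha_0}q^{-(n+2N)}\sum_{\mathbf z}e^{-\Lambda H(\mathbf z)}\prod_{i=1}^n\frac{r(s_i)}\pi e^{-\Delta^2z_i^2r(s_i)}.$$

All terms are positive, and each product lies between $e^{-Cn}$ and $e^{Cn}$. Therefore

$$\big|\alpha_0-\Lambda^{-1}\ln p(\mathbf y^*)-\min H\big|\le C(n+N)/\Lambda.$$

A polynomially large integer $\Lambda$ makes this at most $1/4$. For the cost of Lemma 4, both $\|\mathbf y^*\|$ and $|\ln p(\mathbf y^*)|$ are then polynomially bounded, so Lemma 1 distinguishes $\min H\le0$ from $\min H\ge1$.

Trying every $E$, we decide whether $\min V\le0$ in time $(q-\varepsilon)^{\nu+O(\nu^{2/3})}\mathrm{poly}(\nu)$.

Now take a Max-$k$-SAT instance on $\mu$ variables. Choose an integer $l$, depending only on $q$ and $\varepsilon$, such that $l'=\lfloor l\log_2q\rfloor$ satisfies $(q-\varepsilon)^{l/l'}<2$. As in [15], encode each group of $l'$ Boolean variables through a surjection $[q]^l\to\{0,1\}^{l'}$. Then $\nu=l\lceil\mu/l'\rceil$, and each clause involves at most $kl$ coordinates.

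Trying every threshold solves the instance in time $O(2^{(1-\varepsilon')\mu})$, with $\varepsilon'>0$ independent of $k$. If $\varepsilon=q-1$, the total time is polynomial. ∎

## V. Proof of Theorem 2

Write $E_k=|X_k|^2$.

### A. Exact Recursions

Given all the energies, the outputs are independent, and $Y_i$ has density $g_{E_i,S_i}$, where

$$g_{a,u}(y)=\mathbb E\big[W(y|X_1,u)\,\big|\,E_1=a\big].$$

The states $\Sigma_i=(E_{i-N+1},\dots,E_{i+N})$ form a Markov chain, and $(\Sigma_{i-1},\Sigma_i)$ determines $(E_i,S_i)$. This gives an exact recursion with $q^{2N}$ states.

For the converse, cut the output after time $L$. The two parts are independent given $\Sigma_L$, so

$$p(\mathbf y^n)=\sum_\varsigma\Pr(\Sigma_L=\varsigma)\,p(y_1,\dots,y_L|\varsigma)\,p(y_{L+1},\dots,y_n|\varsigma).$$

We have $L(S_{i+1}-S_i)=E_{i+N+1}-E_{i-N}$. Taking $N+1\le i\le2N$ shows that the labels $(E_i,S_i)_{1\le i\le L}$ determine $\Sigma_L$. Taking $L+1\le i\le L+N$ shows that the labels $(E_i,S_i)_{L<i\le2L}$ also determine it.

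Distinct Gaussian densities are linearly independent [16]. Hence so are the $g_{a,u}$, and so are their products over distinct label sequences. On either side of the cut, different values of $\varsigma$ give mixtures over disjoint sets of label sequences. Both families of conditional densities are therefore linearly independent.

Thus $p$ has rank $q^{2N}$ as a kernel between the two parts. A $K$-state recursion has rank at most $K$. ∎

### B. Approximate Recursions

Keep $\lfloor n/4N\rfloor$ stretches of $2N$ outputs, separated by gaps of length $2N$. They are independent under $p$. Under $\tilde p$, given the earlier stretches, each stretch is a mixture of at most $K$ laws under which its two halves are independent. By data processing and the chain rule, it suffices to prove $D(p_{\mathbf Y^{2N}}\|Q)\ge c_0/K$ for every such mixture $Q$.

Let $\xi_i=|Y_i|^2-\mathbb E|Y_i|^2$. For $1\le j-i\le2N$,

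$$\mathbb E\,\xi_i\xi_j=2\beta\,\mathbf 1\{j-i\le N\}+\eta^2\,\mathrm{Cov}(S_i^3,S_j^3),$$

where, by symmetry,

$$\beta=\mathrm{Cov}(E_1,v(S_1))=\eta\,\mathbb E\big[(S_1-P)(S_1^3-P^3)\big]\ge\eta P^2\,\mathrm{Var}(E_1)/L .$$

The term $\mathrm{Cov}(S_i^3,S_j^3)$ is a polynomial of degree at most $6$ in $j-i$. This is because the $k$th moment of a sum of i.i.d. variables is a polynomial of degree at most $k$ in the number of terms.

Put $d=2K+7$ and $l=\lfloor N/2d\rfloor\ge1$. Define $\mathbf f,\mathbf g\in\mathbb R^d$ by

$$f_a=l^{-1/2}\sum_{(2a-1)l<i\le2al}\xi_i,\qquad g_a=l^{-1/2}\sum_{(2a-2)l<i\le(2a-1)l}\xi_{N+i}.$$

Then $\mathbb E\,\mathbf f\mathbf g^T=2\beta l\,\mathbf T+\mathbf R$. Here $\mathbf T$ is the lower triangular matrix of ones, and $\mathbf R$ has rank at most $7$. Since $\|\mathbf T^{-1}\|\le2$, every singular value of $\mathbf T$ is at least $1/2$.

For moment bounds, write $\xi_i=\xi_i^0+\xi_i^1$, where $\xi_i^0$ is the centered version of $|X_i+Z_i\sqrt{v(P)}|^2$. Split $\mathbf f$ and $\mathbf g$ accordingly. The coordinates of $(\mathbf f^0,\mathbf g^0)$ are i.i.d. and centered, with bounded fourth moments. Also $\mathbb E|\xi_i^1|^4\le C\,\mathbb E(S_i-P)^4\le C/N^2$, so $\mathbb E\|\mathbf f^1\|^4$ and $\mathbb E\|\mathbf g^1\|^4$ are bounded.

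For every matrix $\mathbf U$ of operator norm at most $1$, we have $\mathbb E((\mathbf f^0)^T\mathbf U\mathbf g^0)^2\le Cd$. The Cauchy–Schwarz and Chebyshev inequalities now give, for all large $B$,

$$\mathbb E(\mathbf f^T\mathbf U\mathbf g)^2\le CK,\qquad\Pr\big(\max\{\|\mathbf f\|^2,\|\mathbf g\|^2\}>BK\big)\le\frac C{B^2K}.\tag{10}$$

Let $\tilde{\mathbf f}=\mathbf f\,\mathbf 1\{\|\mathbf f\|^2\le BK\}$, and define $\tilde{\mathbf g}$ in the same way. The matrix $\mathbb E_Q\,\tilde{\mathbf f}\tilde{\mathbf g}^T$ has rank at most $K$. So it and $\mathbf R$ vanish on a common subspace of dimension $K$.

Let $\mathbf u_k,\mathbf v_k$ be the left and right singular vectors of $\mathbf T$ restricted to that subspace. Put $\mathbf U=\sum_k\mathbf u_k\mathbf v_k^T$ and $\phi=\tilde{\mathbf f}^T\mathbf U\tilde{\mathbf g}$. Then

$$\mathbb E_Q\phi=0,\qquad|\phi|\le BK,\qquad\mathbb E\phi^2\le CK,\qquad\mathbb E\,\mathbf f^T\mathbf U\mathbf g\ge\beta lK\ge c_5 .$$

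By (10), truncation changes the last expectation by at most $C/B$. Hence $\mathbb E\phi\ge c_5/2$ for a large constant $B$. For $0<\lambda\le1/(2BK)$, the variational inequality for relative entropy gives

$$D(p_{\mathbf Y^{2N}}\|Q)\ge\mathbb E\ln(1+\lambda\phi)-\ln\mathbb E_Q(1+\lambda\phi)\ge\lambda c_5/2-C\lambda^2K .$$

Take $\lambda$ to be a small constant divided by $K$. ∎

## VI. Algorithm for the Information Rate

Theorem 1 concerns algorithms that are polynomial in the number of bits of precision. A rate estimate needs only a few bits, and then the exponential cost can be avoided.

We run message passing on randomly drawn states, as in embedded hidden Markov models [17] and tensor Monte Carlo [18]. Including the transmitted block among the samples to obtain a lower bound is also a known device [19], [20]. Our contribution is an error bound that is uniform in the memory.

### A. Message Passing on a Sampled Trellis

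Let $n=2Nm$. Cut $\mathbf X$ into blocks $\mathbf B_0,\dots,\mathbf B_m$ of length $2N$. The outputs with indices in $\mathcal G_j=\{2N(j-1)+1,\dots,2Nj\}$ depend only on the blocks $\mathbf B_{j-1}$ and $\mathbf B_j$.

Let $\overline W(y|x)=W(y|x,P)$ be the memoryless GN channel, and let $\bar p$ be its output density. Given $\mathbf Y^n$, define a product law $\mu_j$ on block $j$. Under it, symbol $k$ has law $p_X(x)\overline W(Y_k|x)/\bar p(Y_k)$ if $1\le k\le n$, and law $p_X$ otherwise.

For candidate values $\mathbf b,\mathbf b'$ of blocks $j-1$ and $j$, put

$$T_j(\mathbf b,\mathbf b')=\prod_{i\in\mathcal G_j}\frac{W(Y_i|x_i,S_i(\mathbf x))}{\overline W(Y_i|x_i)},$$

where $\mathbf x$ is read from $(\mathbf b,\mathbf b')$. The algorithm is as follows.

1. Simulate $\mathbf X$ and $\mathbf Y^n$.
2. For each $j$, draw a list $\mathcal L_j$ of $K$ independent blocks from $\mu_j$. Overwrite one uniformly chosen entry with $\mathbf B_j$.
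3. Set $\psi_0(k)=1/K$. For $j=1,\dots,m$, set $\psi_j(k)=K^{-1}\sum_{k'}\psi_{j-1}(k')\,T_j(\mathcal L_{j-1,k'},\mathcal L_{j,k})$.
4. Put $\hat p=\prod_i\bar p(Y_i)\cdot\sum_k\psi_m(k)$.
5. Return $\hat I=n^{-1}\big(\sum_i\ln W(Y_i|X_i,S_i)-\ln\hat p\big)$.

This takes $O(nK(K+M))$ operations, counting arithmetic, elementary functions and random draws at unit cost. For $K=1$, $\mathbb E\hat I$ is the auxiliary channel bound [2, Lemma 2] for $\overline W$.

**Theorem 3.** *Given $\sigma_A^2,\eta,P_{\max}>0$, there are $C<\infty$ and $\theta\in(0,1)$ with the following property. For every finitely supported $p_X$ with $|X_k|^2\le P_{\max}$, all $N,K\ge1$, and every positive multiple $n$ of $2N$,*

$$I_N-\frac C{NK^\theta}\le\mathbb E\hat I\le I_N+\frac Cn,\qquad\mathbb E\hat I^2\le C.\tag{11}$$

*Consequently, $I_N$ can be found to within $\varepsilon$, with probability at least $0.9$, in $\mathrm{poly}(M,1/\varepsilon)$ operations, independently of $N$.*

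The proof rests on the fact that the true and memoryless channels remain comparable over a whole window, however long it is.

**Lemma 5.** *There is a $\gamma\in(0,1]$, depending only on $\sigma_A^2,\eta,P_{\max}$, such that for every set $\mathcal J$ of at most $4N$ indices,*

$$\Lambda_{\mathcal J}=\prod_{i\in\mathcal J}\frac{W(Y_i|X_i,S_i)}{\overline W(Y_i|X_i)}\qquad\text{satisfies}\qquad\mathbb E\Lambda_{\mathcal J}^\gamma\le\sqrt2 .$$

*Proof.* The ratio $u_i=v(S_i)/v(P)$ lies in a fixed compact subset of $(0,\infty)$. Take $\gamma\le1$ such that $\gamma|u_i-1|\le1/2$ always. A Gaussian integral gives

$$\mathbb E[\Lambda_{\mathcal J}^\gamma|\mathbf X]=\prod_{i\in\mathcal J}\frac{u_i^{-\gamma}}{1-\gamma(u_i-1)}.$$

The logarithm of each factor is at most $\gamma[u_i-1-\ln u_i+(u_i-1)^2]\le\gamma c_6(S_i-P)^2$. By convexity and stationarity,

$$\mathbb E\Lambda_{\mathcal J}^\gamma\le\mathbb E\exp\big(4N\gamma c_6(S_1-P)^2\big).$$

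Hoeffding's lemma gives $\mathbb Ee^{\lambda(S_1-P)}\le e^{\lambda^2P_{\max}^2/(8L)}$. Averaging over a centered Gaussian $\lambda$ of variance $2t$ yields

$$\mathbb Ee^{t(S_1-P)^2}\le\big(1-tP_{\max}^2/(2L)\big)^{-1/2}.$$

It therefore suffices to require also that $\gamma c_6P_{\max}^2\le1/2$. ∎

### B. Proof of Theorem 3

Let $Q_{\mathcal J}$ be the joint law of the input and output when the outputs in $\mathcal J$ are generated by $\overline W$. The true law has density $\Lambda_{\mathcal J}$ with respect to $Q_{\mathcal J}$.

*Sampling error.* The posterior law of $\mathbf X$ has density $\prod_i\bar p(Y_i)\prod_jT_j/p(\mathbf Y^n)$ with respect to $\bigotimes_j\mu_j$. Average this over the overwritten positions. We find that, given $\mathbf Y^n$, the lists have density $\hat p/p(\mathbf Y^n)$ with respect to $\bigotimes_j\mu_j^{\otimes K}$.

Thus $\mathcal D=\mathbb E\ln(\hat p/p(\mathbf Y^n))$ is a conditional relative entropy, and

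$$n\,\mathbb E\hat I=I(\mathbf X;\mathbf Y^n)-\mathcal D,\qquad\mathcal D\ge0 .$$

Apply the chain rule over the lists. By convexity, the $j$th term can only increase if we also condition on the other true blocks $\mathbf B_{\ne j}$. Given these and $\mathbf Y^n$, the list $\mathcal L_j$ is independent of the earlier lists. Its density is $K^{-1}\sum_kw_j(\mathcal L_{j,k})$, where

$$w_j(\mathbf b)=\frac{\Pr(\mathbf B_j=\mathbf b\mid\mathbf B_{\ne j},\mathbf Y^n)}{\mu_j(\mathbf b)}.$$

Since $w_j$ has mean $1$ under $\mu_j$, Jensen's inequality gives, for $0<\theta\le1$,

$$\mathcal D\le\sum_{j=0}^m\mathbb E\ln\Big(1+\frac{w_j(\mathbf B_j)}K\Big)\le\frac1{\theta K^\theta}\sum_{j=0}^m\mathbb E\,w_j(\mathbf B_j)^\theta .$$

Take $\mathcal J=(\mathcal G_j\cup\mathcal G_{j+1})\cap[n]$. Under $Q_{\mathcal J}$, the conditional law of $\mathbf B_j$ given $(\mathbf B_{\ne j},\mathbf Y^n)$ is $\mu_j$. Hence $w_j(\mathbf B_j)=\Lambda_{\mathcal J}/\Lambda'$, where $\Lambda'$ is the likelihood ratio of $(\mathbf B_{\ne j},\mathbf Y^n)$. In particular, $\mathbb E[1/\Lambda']=1$.

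With $\theta=\gamma/(1+\gamma)$, Hölder's inequality and Lemma 5 give

$$\mathbb E\,w_j(\mathbf B_j)^\theta\le(\mathbb E\Lambda_{\mathcal J}^\gamma)^{1-\theta}\le\sqrt2.$$

Since $m+1\le n/N$, we obtain $\mathcal D/n\le\sqrt2/(\theta NK^\theta)$.

*Blocklength error.* Consider two adjacent stretches of outputs. Let $\mathcal J$ consist of the $N$ indices on each side of their boundary. Under $Q_{\mathcal J}$ the stretches are independent. Their true mutual information is therefore at most $\mathbb E\ln\Lambda_{\mathcal J}\le(\ln2)/(2\gamma)$. It follows that

$$k\,h(\mathbf Y^n)-kC\le h(\mathbf Y^{kn})\le k\,h(\mathbf Y^n).$$

Letting $k\to\infty$ and using (3) gives $0\le I(\mathbf X;\mathbf Y^n)/n-I_N\le C/n$.

*Second moment.* Each of $|\ln W|$, $|\ln\overline W|$ and $|\ln\bar p|$ is at most $C(1+|y|^2)$. So $|\hat I|\le Cn^{-1}\sum_i(1+|Y_i|^2)$, and (11) follows.

*Running time.* Take $K$ of order $\varepsilon^{-1/\theta}$ and $n$ of order $N/\varepsilon$, and average $O(\varepsilon^{-2})$ independent runs. By (11) and Chebyshev's inequality, this estimates $I_N$ in $\mathrm{poly}(M,N,1/\varepsilon)$ operations.

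It remains to remove the dependence on $N$. The gradient in $y$ of $\ln(\overline W(y|x)/\bar p(y))$ has norm at most $4\sqrt{P_{\max}}/\sigma_A^2$. Hence, for $K=1$,

$$|\mathbb E\hat I-I(p_X;\overline W)|\le C\,\mathbb E|S_1-P|\le C/\sqrt N.$$

By (11), $|I_N-I(p_X;\overline W)|\le C/\sqrt N$. Thus any memory above a suitable $N_0=O(\varepsilon^{-2})$ can be replaced by $N_0$, with error at most $\varepsilon/2$. ∎

## VII. Conclusion

The recursion of Shenoy and Sharma can be reduced from $M^{2N}$ to $q^{2N}$ states, and no further if it is to remain exact. For the amplitude constellations of Theorem 1, randomized SETH excludes a smaller base for any high-precision algorithm, even on typical outputs. Their achievable rate can nevertheless be approximated in polynomial time at every memory.

Theorem 1 does not cover QAM or $q=2$, and we leave these cases open. Theorem 2(b) concerns trellises fixed before the output is seen, so it is not a converse to Theorem 3. We have not optimized the constants in Theorem 3 or tested the algorithm numerically.

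## Appendix: Denseness of the Derivatives of $R$

We show that $R,R',R'',\dots$ span a dense subspace of $C^2(\mathcal I)$ for every compact interval $\mathcal I\subset(0,\infty)$. We may use complex scalars and take real parts afterwards. By the Hahn–Banach theorem, it suffices to show that a continuous linear functional $\ell$ annihilating all these derivatives is zero.

Put $\Psi(\zeta)=\ell\big(u\mapsto(\zeta-u)^{-1}\big)$. This function is holomorphic off $\mathcal I$ and vanishes at infinity. The three roots $\zeta_k$ of $v$ have distinct imaginary parts, and $R(u)=\sum_{k=1}^3b_k(\zeta_k-u)^{-1}$ with all $b_k\ne0$.

The function $t\mapsto\sum_kb_k\Psi(\zeta_k-t)$ is holomorphic off the three disjoint segments $\zeta_k-\mathcal I$. Its $j$th derivative at $0$ is $\ell(R^{(j)})=0$. Since its domain is connected, it vanishes identically.

Near the first segment, the terms $k=2,3$ are holomorphic. Hence $\Psi$ extends to an entire function, which is zero by Liouville's theorem. The coefficients of its expansion at infinity are the numbers $\ell(u^j)$. Thus $\ell$ annihilates all polynomials, and so $\ell=0$. ∎
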